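\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{maintheorem}{Main theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\Zd}{\mathbb Z^d}
\newcommand{\E}{\mathbb E}
\newcommand{\un}{\mathbf 1}
\newcommand{\B}{\mathscr B_\Theta}
\newcommand{\F}{\mathfrak B}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Gaussian concentration and the distance to a phase transition in lattice systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We work in the Banach space of shift-invariant uniformly summable potentials on $S^{\Zd}$, with $S$ finite and $d\ge1$. Gaussian concentration forces uniqueness of the equilibrium state, but the converse can fail at a critical point. We prove a converse on open sets, with boundary conditions allowed on both sides. The potentials whose finite-volume distributions obey a uniform Gaussian concentration bound, and those which keep a single periodic Gibbs measure whenever spins are frozen in a periodic pattern, form two sets with the same interior. The distance to the complement of this interior is, within universal factors, the inverse of the best constant in a variance inequality. Without frozen spins, uniqueness of the equilibrium state throughout a neighbourhood already implies a Poincar\'e inequality. Periodicity is essential: a dense set of potentials has infinitely many extremal Gibbs measures at every temperature.
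\end{abstract}

\tableofcontents

\section{Introduction and main result}

Concentration inequalities control the fluctuations of a function of many variables through its sensitivity to each of them. Let $S$ be a finite set with at least two elements and let $d\ge1$. A probability measure $\mu$ on $\Omega=S^{\Zd}$ obeys a Gaussian concentration bound (GCB) if, for some $D$ and all local functions $F$,
\begin{equation}\label{gcb}
\mu\big(\e^{F-\mu(F)}\big)\le\exp\Big(D\sum_{x\in\Zd}\delta_x(F)^2\Big),
\end{equation}
where $\delta_x(F)$ is the largest change in $F$ caused by changing the spin at $x$. This bound is known under Dobrushin's condition \cite{Kul}, under disagreement percolation conditions \cite{CCKR}, and for finitary factors of i.i.d.\ fields with square integrable coding volume \cite{CGT}. It is equivalent to a coupling inequality \cite{CCR}.

Let $\B$ be the space of shift-invariant potentials with finite norm
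\[
\|\Phi\|=\sum_{A\ni0}\|\Phi_A\|_\infty .
\]
Chazottes, Moles, Redig and Ugalde \cite{CMRU} proved that if an equilibrium state for $\Phi\in\B$ satisfies GCB, then there is no other; see also \cite{CR}. They observed that the critical planar Ising model has a unique equilibrium state and no GCB. That model, however, lies on the edge of a coexistence region. This suggests two questions.
\begin{quote}
If no small perturbation of a potential has a phase transition, must there be concentration? Does concentration keep phase transitions at a positive distance?
\end{quote}

Our most complete answer allows boundary conditions on both sides, as Dobrushin and Shlosman did for analyticity \cite{DS}. We say that $\Phi$ satisfies the \emph{uniform GCB} if its finite-volume Gibbs distributions satisfy \eqref{gcb} with one constant $D$, for all volumes and boundary conditions. We say that $\Phi$ has \emph{complete uniqueness} if, whenever the spins of a periodic set of sites (possibly empty) are frozen in a periodic configuration, there is exactly one periodic Gibbs measure. The second property is purely qualitative.

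\begin{maintheorem}
For $\Phi\in\B$ the following are equivalent.
\begin{itemize}
\item[(a)] All potentials in some neighbourhood of $\Phi$ have complete uniqueness.
\item[(b)] All potentials in some neighbourhood of $\Phi$ satisfy the uniform GCB.
\end{itemize}
They imply that the equilibrium state of $\Phi$ satisfies GCB. If $\Phi$ has finite range, they hold if and only if $\Phi$ itself satisfies the uniform GCB.
\end{maintheorem}

We also locate the nearest transition. Let $r_c(\Phi)$ be the distance from $\Phi$ to the potentials without complete uniqueness. Let $K(\Phi)$ be the best constant such that, in all finite volumes and with all boundary conditions,
\begin{equation}\label{shearer}
\Var\Big(\sum_{t}f_t\Big)\le K\,|A|\sum_{t}\Var(f_t)
\end{equation}
whenever $A$ is finite and each $f_t$ depends only on the spins in $A+t$. Theorem \ref{quant} states that
\[
\frac1{2K(\Phi)}\le r_c(\Phi)\le\frac{\pi}{K(\Phi)}
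\]
for every $\Phi\in\B$, whatever the dimension and the alphabet.

If no spins are frozen, the absence of nearby transitions still forces concentration of all local functions.

\begin{theorem}\label{plain}
Suppose that every potential in $\B$ at distance less than $r>0$ from $\Phi$ has a unique equilibrium state, and let $\mu$ be that of $\Phi$. Then:
\begin{itemize}
\item[(i)] $\mu$ is tail trivial and satisfies \eqref{shearer} with $K=2\pi/r$;
\item[(ii)] for every shift-invariant $\nu$ and every $f$ depending on a finite set $A$,
\[
|\nu(f)-\mu(f)|^2\le 12\,r^{-1}|A|\,\|f\|_\infty^2\,h(\nu|\mu),
\]
where $h(\nu|\mu)$ is the relative entropy per site;
\item[(iii)] $\mu$ satisfies a Poincar\'e inequality. In particular there is $c>0$ such that, for all nonconstant local $F$ and all $u>0$,
\begin{equation}\label{exptail}
\mu\{F-\mu(F)\ge u\}\le2\exp\Big(-c\,u\Big/\sqrt{\textstyle\sum_x\delta_x(F)^2}\Big).
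\end{equation}
\end{itemize}
\end{theorem}

Thus a potential whose equilibrium state has no spectral gap for the Glauber dynamics is always a limit of potentials with phase coexistence. We do not know whether the tail \eqref{exptail} can be made Gaussian under the hypothesis of Theorem \ref{plain}. Nor do we know whether finite range is needed in the last sentence of the main theorem.

The restriction to periodic measures cannot be removed, because uniqueness among all Gibbs measures holds on no nonempty open set.

\begin{theorem}\label{dense}
For every $d\ge1$ there is a dense set of $\Phi\in\B$ such that $\beta\Phi$ has infinitely many extremal Gibbs measures for every $\beta>0$.
\end{theorem}

The potentials satisfying (b) form an open set which contains $0$. For a dense subset of them, therefore, the equilibrium state satisfies GCB and is not the only Gibbs measure. This disproves, in $\B$, the uniqueness conjectured in \cite[Remark 2.2]{CMRU}.

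Let us relate these results to earlier work. Dobrushin's criterion is stable under perturbations that are small in a norm with the extra weight $|A|$ \cite[Chapter 8]{Geo}. Complete analyticity is stable with a weight exponential in $|A|$ \cite{DM1}; without such a weight, analyticity can fail at arbitrarily high temperature \cite{DM2,EF}. For perturbations of a product measure, Barvinok \cite{Bar} obtained a zero-free region at the price of the square root of the number of interacting spins. Here there is no weight, and the unperturbed potential need not be small. In the other direction, Israel \cite{Isr} used convexity to produce phase transitions. We use his method to show that a large constant in \eqref{shearer} produces a transition nearby.

For finite range, the conditions of the main theorem are also equivalent to complete analyticity. This is the uniform version of an equivalence suggested in \cite[Remark 3.1]{CMRU}. The passage from the uniform GCB to complete analyticity rests on known arguments \cite{ALO,CLV,SZ}; what we add is the equivalence with (a) and (b).

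The idea behind the upper bound on $r_c$ is as follows. If $K$ is large, some weak tilt of the measure can be seen from many translates of a set $A$ while costing little entropy. We apply this tilt in distant cells, with alternating signs. A majority vote over many cells turns it into a bounded observable, and a weak interaction between such votes creates long-range order. For the lower bound, we represent the perturbation by randomly occupied sets and compare two conditional variances of an eigenfunction. This gives a Poincar\'e inequality, which becomes a Gaussian bound when the spins are revealed in an order adapted to the function.

\section{Setting}

Distances in $\Zd$ are taken in the supremum norm, $\Lambda_n=[-n,n]^d\cap\Zd$, and $e_1$ is the first basis vector. The cube $\Delta_N=[-N/2,N/2)^d\cap\Zd$ tiles the lattice under translations by $N\Zd$. We write $\F_A$ for the $\sigma$-algebra generated by the spins in $A$, and say that an $\F_A$-measurable function \emph{depends on} $A$. The shift is $(\theta_x\sigma)_y=\sigma_{x+y}$, so $f\circ\theta_x$ depends on $A+x$ when $f$ depends on $A$. An object is \emph{periodic} if it is invariant under some $N\Zd$. For a periodic measure $\nu$, we denote by $\bar\nu$ the average of all its shifts.

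Put
\[
\nabla_xf(\sigma)=\max\{|f(\sigma')-f(\sigma)|:\sigma'=\sigma\text{ off }x\},\qquad
\delta_x(f)=\sup_\sigma\nabla_xf(\sigma),
\]
and let $\|\delta f\|_p$ be the $\ell^p$ norm of $(\delta_x(f))_x$.

\begin{definition}[Poincar\'e inequality]
A probability measure $\mu$ satisfies $\mathrm{PI}(C)$ if $\Var_\mu(f)\le C\sum_x\mu\big((\nabla_xf)^2\big)$ for all local $f$.
\end{definition}

Clearly $\mathrm{PI}(C)$ gives $\Var_\mu(f)\le C\|\delta f\|_2^2$. Expanding \eqref{gcb} to second order gives the same bound with $2D$ in place of $C$.

The Poincar\'e inequality also gives \eqref{exptail}, by a standard argument \cite{AS}. Indeed, let $\mu(F)=0$, $\|\delta F\|_2=1$ and $Z(\lambda)=\mu(\e^{\lambda F})$. Applied to $\e^{\lambda F/2}$, it yields $(1-C\lambda^2\e^{\lambda}/4)Z(\lambda)\le Z(\lambda/2)^2$. By iteration, $Z(c)\le2$ for some $c=c(C)>0$.

We will need one crude estimate. If every atom of a measure on $S^W$ is at least $b^{|W|}$, then it satisfies $\mathrm{PI}(|W|b^{-|W|})$, because $\Var(f)\le|W|\,\|\delta f\|_2^2$. Hence, by the Efron--Stein inequality, a product $\mu$ of such measures over disjoint finite sets $W_i$ satisfies
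\begin{equation}\label{crude}
\Var_\mu(f)\le\sum_i|W_i|\,b^{-|W_i|}\sum_{x\in W_i}\mu\big((\nabla_xf)^2\big).
\end{equation}

\begin{definition}[Shearer constant]
For a probability measure $\mu$ on $\Omega$, $K(\mu)\in[0,\infty]$ is the smallest $K$ such that \eqref{shearer} holds under $\mu$ for every finite $A$ and every finite family $(f_t)$, indexed by distinct sites, with $f_t$ depending on $A+t$.
\end{definition}

An operator and its adjoint have the same norm. So $K(\mu)$ is also the best constant in
\begin{equation}\label{dual}
\sum_{t\in\Zd}\Var_\mu\big(\mu(f|\F_{A+t})\big)\le K|A|\Var_\mu(f),\qquad f\in L^2(\mu).
\end{equation}
For a product measure $K(\mu)\le1$. This is the variance form of Shearer's inequality, and follows from the Hoeffding decomposition \cite{MB}.

\section{Gibbs measures and equilibrium states}

\subsection{Potentials, frozen spins and relative entropy}

Our reference is \cite{Geo}. For $\Phi\in\B$, a finite set $\Lambda$ and $\tau\in\Omega$, let $\gamma_\Lambda^\Phi(\cdot|\tau)$ be the probability measure on the configurations equal to $\tau$ off $\Lambda$, with weights proportional to $\exp(-\sum_{A\cap\Lambda\ne\emptyset}\Phi_A)$. We often drop $\Phi$, and write $\gamma_\Lambda f$ for $\tau\mapsto\gamma_\Lambda(f|\tau)$. This function is continuous if $f$ is. Given all other spins, a spin in $\Lambda$ takes each value with probability at least
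\[
b=\e^{-2\|\Phi\|}/|S| .
\]
We set $K(\Phi)=\sup_{\Lambda,\tau}K(\gamma^\Phi_\Lambda(\cdot|\tau))\ge1$. The \emph{uniform Poincar\'e inequality} means that all these measures satisfy $\mathrm{PI}(C)$ with the same $C$.

\begin{definition}[Complete uniqueness]
A \emph{frozen pattern} is a periodic set $\Gamma\subset\Zd$ together with a periodic $\tau\in\Omega$. A measure \emph{respects} it if $\sigma=\tau$ on $\Gamma$ almost surely. A Gibbs measure with this pattern is a probability measure $\mu$ which respects it and satisfies $\mu\gamma_\Lambda=\mu$ for all finite $\Lambda\subset\Gamma^c$. A potential has \emph{complete uniqueness} if each frozen pattern has exactly one periodic Gibbs measure.
\end{definition}

When $\Gamma=\emptyset$ these are the usual Gibbs measures, and the shift-invariant ones are the equilibrium states. Let $r(\Phi)$ be the distance from $\Phi$ to the potentials with several equilibrium states. Then $r_c(\Phi)\le r(\Phi)$.

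A function $Q$ has \emph{weight at most $m$} if it is given as a countable sum $\sum_i\varphi_i$, where $\varphi_i$ depends on a nonempty finite set $B_i$ and $\sum_i|B_i|\,\|\varphi_i\|_\infty\le m$. Attaching $-\varphi_i\circ\theta_x$ to $B_i+x$, for all $i$ and $x$, defines $\Psi^Q\in\B$ with $\|\Psi^Q\|\le m$.

Fix a pattern invariant under $N\Zd$. Grouping the unfrozen spins of each cell $\Delta_N+Nj$ into one spin gives a shift-invariant system with a uniformly summable potential. The following facts from \cite[Chapters 14--16]{Geo} therefore apply, with all densities taken per site of the original lattice.
\begin{itemize}
\item There is an $N\Zd$-invariant Gibbs measure $\mu$. If it is the only one, it is ergodic under $N\Zd$.
\item For periodic $\nu$ respecting the pattern, the relative entropy per site $h(\nu)=h(\nu|\mu)$ exists. It is affine in $\nu$ and invariant under shifts by $N\Zd$.
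\item The pressure $P$ is continuous on $\B$, and for such $\nu$
\begin{equation}\label{vp}
P(\Phi+\Psi^Q)\ge P(\Phi)+\bar\nu(Q)-h(\nu).
\end{equation}
\item If $\mu$ is the only $N\Zd$-invariant Gibbs measure, then $\lambda\mapsto P(\Phi+\lambda\Psi^Q)$ has derivative $\bar\mu(Q)$ at $0$.
\end{itemize}

To estimate relative entropies, define for finite $\Lambda\subset\Delta$
\[
\rho(\Lambda,\Delta)=\sum_{A\cap\Lambda\ne\emptyset,\ A\not\subset\Delta}\|\Phi_A\|_\infty .
\]
As $N\to\infty$, we have $\rho(\Lambda,\Delta_N)\to0$ for fixed $\Lambda$, and $\rho(\Delta_N,\Delta_N)=o(N^d)$. The next lemma is proved in Appendix \ref{app}. There $H$ denotes relative entropy.

\begin{lemma}\label{decouple}
Let $\Lambda\subset\Delta_N$ and $\rho=\rho(\Lambda,\Delta_N)$. For $x\in N\Zd$, let $\tau^x$ be a configuration which agrees with $\sigma$ on $(\Delta_N\setminus\Lambda)+x$.
\begin{itemize}
\item[(i)] If $X\subset N\Zd$ is finite and $W=\Lambda+X$, then the laws $\gamma_W(\cdot|\sigma)$ and $\bigotimes_{x\in X}\gamma_{\Lambda+x}(\cdot|\tau^x)$ on $S^W$ agree within a factor $\e^{4|X|\rho}$.
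\item[(ii)] Suppose that $\Lambda$ is unfrozen, and that $\sigma$ and the $\tau^x$ are random, $\sigma$ having law $\mu$. Given these, resample the spins in the sets $\Lambda+x$ independently, with laws $k_x$. If the resulting measure $\nu$ is periodic, then
\[
N^dh(\nu)\le\sup_x\E\,H\big(k_x\,\big|\,\gamma_{\Lambda+x}(\cdot|\tau^x)\big)+4\rho .
\]
\end{itemize}
\end{lemma}

\subsection{Examples}

\subsubsection{High temperature}
We have $K(0)=1$. By Theorem \ref{quant}, every $\Phi$ with $\|\Phi\|<1/2$ has a unique equilibrium state, and this state satisfies GCB. No bound on $\sum_{A\ni0}|A|\,\|\Phi_A\|_\infty$ is required.

\subsubsection{One dimension}
For a finite-range potential on $\mathbb Z$, covariances of one-site functions decay exponentially, uniformly in the volume and the boundary condition. So condition (ii) of Proposition \ref{finiterange} holds. As these potentials are dense, the uniform GCB holds on a dense open subset of $\B$. Thus for $d=1$ the potentials with several equilibrium states are nowhere dense, while those with several Gibbs measures are dense.

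\subsubsection{Ising model}
Let $\beta\Phi$ be the nearest-neighbour ferromagnet in zero field, with $d\ge2$. By the FKG inequality and \cite{DSS}, spin covariances in any volume and with any boundary condition lie between $0$ and the free two-point function. The latter is summable for $\beta<\beta_c$ \cite{ABF}. Condition (ii) of Proposition \ref{finiterange} again holds, so $r_c(\beta\Phi)>0$. At $\beta_c$ the susceptibility is infinite \cite{Sim}, and Theorem \ref{plain}(i) gives $r(\beta_c\Phi)=0$. Hence uniqueness of the equilibrium state survives all small perturbations in $\B$ exactly when $\beta<\beta_c$.

\section{Proof of the main result}

\subsection{A quantitative result}

\begin{theorem}\label{quant}
For every $\Phi\in\B$, with the convention $1/\infty=0$,
\[
\frac1{2K(\Phi)}\le r_c(\Phi)\le\frac\pi{K(\Phi)} .
\]
Moreover $\Phi+\Psi$ satisfies the uniform GCB whenever $\|\Psi\|<1/(2K(\Phi))$.
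\end{theorem}

The upper bound is Proposition \ref{upper}. If $K(\Phi)<\infty$, then $\Phi$ satisfies the uniform Poincar\'e inequality (Proposition \ref{poincare}). So does $\Phi+\Psi$ when $2K(\Phi)\|\Psi\|<1$ (Proposition \ref{stable}). This gives the uniform GCB (Proposition \ref{greedy}) and then complete uniqueness (Proposition \ref{unique}), which proves the rest of the theorem.

The main theorem follows. If (a) holds, then $K(\Phi)<\infty$, whence (b). Proposition \ref{unique} gives the converse. Under (a) the equilibrium state is tail trivial by Proposition \ref{tail}. It is thus a limit of measures $\gamma_{\Lambda_n}(\cdot|\tau)$ \cite[Theorem 7.12]{Geo}, and inherits GCB from them. The finite-range assertion is Proposition \ref{finiterange}.

Theorem \ref{plain} is proved along the way, in Propositions \ref{tail}, \ref{upper} and \ref{poincare}.

\subsection{Stable uniqueness implies tail triviality}

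We start with a form of Israel's argument \cite[Chapter V]{Isr}. We use Ekeland's principle \cite{Eke}: if $G$ is continuous and bounded below on a Banach space and $\eps>0$, then there is $J$ such that $G(J)+\eps\|J\|\le G(0)$ and $G(J')\ge G(J)-\eps\|J'-J\|$ for all $J'$.

\begin{lemma}\label{israel}
Fix a frozen pattern invariant under $N\Zd$. Suppose that, for $\|\Psi\|<r$, the potential $\Phi+\Psi$ has only one $N\Zd$-invariant Gibbs measure $\mu^\Psi$ with this pattern. Let $(Q_n)$ be a sequence of functions of weight at most $m$, and let $\nu$ be a periodic measure respecting the pattern. If $\eps>m\,h(\nu)/r$, then there is $\Psi$ with $\|\Psi\|<r$ and
\[
|\bar\mu^\Psi(Q_n)-\bar\nu(Q_n)|\le\eps\qquad\text{for all }n .
\]
\end{lemma}

\begin{proof}
For $J\in\ell^1$ put $\Psi^J=\sum_nJ_n\Psi^{Q_n}$ and
\[
G(J)=P(\Phi+\Psi^J)-P(\Phi)-\sum_nJ_n\bar\nu(Q_n).
\]
Then $G(0)=0$, and $G\ge-h(\nu)$ by \eqref{vp}. The point $J$ given by Ekeland's principle satisfies $\|J\|_1\le h(\nu)/\eps$, so $\|\Psi^J\|<r$. By uniqueness at $\Phi+\Psi^J$, the partial derivatives of $G$ at $J$ exist and equal $\bar\mu^{\Psi^J}(Q_n)-\bar\nu(Q_n)$. By the second property of $J$, they have modulus at most $\eps$.
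\end{proof}

\begin{proposition}\label{tail}
Suppose that $r(\Phi)\ge r>0$, and let $\mu$ be the equilibrium state. If $\nu_1,\nu_2$ are shift-invariant, $\varphi$ depends on $B$ and $|\varphi|\le1$, then
\begin{equation}\label{pinsker}
\big(\nu_1(\varphi)-\nu_2(\varphi)\big)^2\le12\,r^{-1}|B|\,\big(h(\nu_1)+h(\nu_2)\big).
\end{equation}
Moreover $\mu$ is tail trivial, and it is the only periodic Gibbs measure.
\end{proposition}

\begin{proof}
Use Lemma \ref{israel} with the empty pattern, $N=1$, $\nu=(\nu_1+\nu_2)/2$, $Q_0=\varphi$ and
\[
Q_n=\Big(\frac1{|\Lambda_n|}\sum_{x\in\Lambda_n}\varphi\circ\theta_x\Big)^2,\qquad n\ge1 .
\]
Expanding the square shows that the weights are at most $2|B|$. So any $\eps>|B|(h(\nu_1)+h(\nu_2))/r$ is allowed. By Jensen's inequality,
\[
\nu(Q_n)\ge\nu(\varphi)^2+\tfrac14\big(\nu_1(\varphi)-\nu_2(\varphi)\big)^2 .
\]
By ergodicity, $\mu^\Psi(Q_n)\to\mu^\Psi(\varphi)^2\le\nu(\varphi)^2+2\eps$. Hence $(\nu_1(\varphi)-\nu_2(\varphi))^2\le12\eps$, which is \eqref{pinsker}.

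Now let $f$ depend on $A$, with $|f|\le1$ and $\mu(f)=0$. Let $v$ be the variance of its conditional expectation given the tail $\sigma$-algebra. Given configurations $\eta^x$, fill the cells $\Delta_N+x$, $x\in N\Zd$, independently with translated samples of $\gamma_{\Delta_N}(\cdot|\eta^x)$. Call the resulting law $\nu_1$ if all $\eta^x$ equal a single sample of $\mu$, and $\nu_2$ if they are independent samples of $\mu$. Lemma \ref{decouple}(ii) with $\Lambda=\Delta_N$ shows that $h(\nu_1),h(\nu_2)\to0$ as $N\to\infty$.

Take $\varphi=f\cdot(f\circ\theta_{Ne_1})$, which depends on at most $2|A|$ sites. If $A+t\subset\Delta_N$, then by conditional Jensen and the shift invariance of $\mu$,
\[
\nu_1(\varphi\circ\theta_t)=\mu\big([\gamma_{\Delta_N}(f\circ\theta_t)]^2\big)\ge v,
\qquad\nu_2(\varphi\circ\theta_t)=0 .
\]
The other residues $t$ modulo $N$ form a vanishing fraction. So \eqref{pinsker}, applied to $\bar\nu_1$ and $\bar\nu_2$, gives $v=0$. As $f$ is arbitrary, $\mu$ is tail trivial, that is, extremal among Gibbs measures. A periodic Gibbs measure $\nu$ has $\bar\nu=\mu$, hence $\nu=\mu$.
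\end{proof}

\subsection{Stable uniqueness implies a Shearer bound}

\begin{proposition}\label{upper}
Let $r>0$.
\begin{itemize}
\item[(A)] If $r_c(\Phi)\ge r$, then $K(\mu)\le\pi/r$ for every $\mu=\gamma_\Lambda(\cdot|\tau)$.
\item[(B)] If $r(\Phi)\ge r$, then the equilibrium state $\mu$ has $K(\mu)\le2\pi/r$.
\end{itemize}
\end{proposition}

\begin{proof}
We treat the two cases together. In case (B), let $\Lambda$ be an arbitrary finite set. Fix finite sets $A,T\subset\Zd$. For $t\in T$, let $u_t$ depend on $A$ and be such that $u_t\circ\theta_t$ has mean $0$ and variance $1$ under $\mu$. In case (B) we require that $u_t=u$ does not depend on $t$. Let $f$ be local and put
\[
F=f-\gamma_\Lambda f,\qquad c_t=\mu\big(F\cdot(u_t\circ\theta_t)\big).
\]
The function $F$ is continuous and $\gamma_\Lambda F=0$. We will prove that
\begin{equation}\label{bessel}
\sum_{t\in T}c_t^2\le\frac\pi r\,|A|\,\mu(F^2).
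\end{equation}
There are three parameters: $a>0$, an integer $M$ such that $\eps=a/\sqrt M$ satisfies $\eps\|F\|_\infty\le1$, and a large multiple $N$ of $4$. We will let $N\to\infty$, then $M\to\infty$, then $a\to0$.

\smallskip
\emph{Step 1: distant copies of $\mu$.}
In case (B), use the empty pattern and put $\mu_N=\mu$. In case (A), freeze the complement of $\Lambda+N\Zd$ in a configuration $\tau^N$ defined as follows. Choose two letters $s_0\ne s_1$ and put $z=(N/4)e_1$. On $z+(T-T)$, write $s_1$ at $z$ and $s_0$ elsewhere. On the rest of $\Delta_N$, copy $\tau$. Then extend periodically. Note that $\tau^N\to\tau$. Let $\mu_N$ be the periodic Gibbs measure with this pattern.

In both cases, for $\|\Psi\|<r$, the potential $\Phi+\Psi$ has only one periodic Gibbs measure $\mu^\Psi$ with the chosen pattern. In case (B) this is Proposition \ref{tail} applied to $\Phi+\Psi$. Consequently $\mu^\Psi$ is invariant under $N\Zd$ and ergodic under $2N\Zd$.

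Also, for fixed distinct $j^1,\dots,j^M\in\Zd$, the law of $(\theta_{Nj^i}\sigma)_{i\le M}$ under $\mu_N$ converges weakly to $\mu^{\otimes M}$. In case (A) this follows from Lemma \ref{decouple}(i), and in case (B) from tail triviality.

\smallskip
\emph{Step 2: an alternating tilt.}
Sample $\sigma$ from $\mu_N$. Given $\sigma$, resample the sets $\Lambda+Nj$, $j=(j_1,\dots,j_d)\in\Zd$, independently with the probability laws
\[
\big(1+(-1)^{j_1}\eps\,F\circ\theta_{Nj}\big)\,\gamma_{\Lambda+Nj}(\cdot|\sigma).
\]
The resulting measure $\nu_N$ respects the pattern, and is invariant under the shifts by $Nj$ with $j_1$ even. Relative entropy is at most the $\chi^2$ divergence, so Lemma \ref{decouple}(ii) gives
\begin{equation}\label{cost}
\limsup_{N\to\infty}N^dh(\nu_N)\le\frac{a^2}M\,\mu(F^2).
\end{equation}
Put $\mu_\pm=(1\pm\eps F)\mu$. For local $\varphi$, the function $\gamma_\Lambda((1\pm\eps F)\varphi)$ is continuous and has $\mu$-mean $\mu_\pm(\varphi)$. By Step 1 and conditional independence, the law of $(\theta_{Nj^i}\sigma)_{i\le M}$ under $\nu_N$ thus converges to a product of copies of $\mu_+$ and $\mu_-$, according to the parities of the first coordinates of the $j^i$.

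\smallskip
\emph{Step 3: a bounded observable.}
Define the majority votes
\[
\varphi_t=\operatorname{sign}\Big(\sum_{i=1}^Mu_t\circ\theta_{2Nie_1}\Big).
\]
They all depend on one set of at most $M|A|$ sites. In case (B), let $g$ be their common value. In case (A), let $g=\varphi_t$ if the configuration on $z-T$ equals $s_1$ at $z-t$ and $s_0$ elsewhere, and let $g=0$ if this holds for no $t\in T$. In both cases $|g|\le1$ and $g$ depends on at most $M|A|+|T|$ sites. On configurations respecting the pattern,
\[
g\circ\theta_{t+Nj}=\varphi_t\circ\theta_{t+Nj}\qquad(t\in T,\ j\in\Zd).
\]
Let $m_t^+$ and $m_t^-$ be the $\nu_N$-means of this function for even and odd $j_1$. Under $\mu_\pm$, the bounded variable $u_t\circ\theta_t$ has mean $\pm ac_t/\sqrt M$, and its variance tends to $1$ as $M\to\infty$. By Step 2 and the central limit theorem,
\begin{equation}\label{clt}
\lim_{M\to\infty}\lim_{N\to\infty}m_t^\pm=\pm\psi(ac_t),
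\qquad\psi(y)=\sqrt{\frac2\pi}\int_0^y\e^{-s^2/2}\,\mathrm ds .
\end{equation}

\smallskip
\emph{Step 4: absence of long-range order.}
The functions
\[
Q_n=\Big(\frac1{(2n)^d}\sum_{j\in\{1,\dots,2n\}^d}(-1)^{j_1}g\circ\theta_{Nj}\Big)^2
\]
have weight at most $2(M|A|+|T|)$. For $x\in t+N\Zd$ with $t\in T$, Jensen's inequality gives $\nu_N(Q_n\circ\theta_x)\ge(m_t^+-m_t^-)^2/4$. The points of $T$ are distinct modulo $N$ and $Q_n\ge0$. Therefore
\[
\bar\nu_N(Q_n)\ge N^{-d}\sum_{t\in T}\frac{(m_t^+-m_t^-)^2}4\qquad\text{for all }n .
\]
On the other hand, $\bar\mu^\Psi(Q_n)\to0$ whenever $\|\Psi\|<r$. Indeed, by Step 1 and the ergodic theorem, the averages over the $2^d$ parity classes of $j$ have the same limit, and the signs cancel. Lemma \ref{israel} now forces
\[
\sum_{t\in T}\frac{(m_t^+-m_t^-)^2}4\le\frac{2(M|A|+|T|)}r\,N^dh(\nu_N).
\]
By \eqref{cost} and \eqref{clt}, $\sum_t\psi(ac_t)^2\le2a^2|A|\mu(F^2)/r$. Divide by $a^2$ and let $a\to0$ to obtain \eqref{bessel}.

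\smallskip
\emph{Step 5: conclusion.}
In case (A), $F=f-\mu(f)$ almost surely. Let $T$ be the finite set of $t$ for which $\mu(f|\F_{A+t})$ is not constant, and let $u_t\circ\theta_t$ be this function, centred and normalized. Then \eqref{bessel} is \eqref{dual} with $K=\pi/r$.

In case (B), $F\to f-\mu(f)$ in $L^2(\mu)$ as $\Lambda\uparrow\Zd$, by tail triviality. By duality, \eqref{bessel} then gives
\[
\Var_\mu\Big(\sum_tw_t\,u\circ\theta_t\Big)\le\frac\pi r|A|\Var_\mu(u)\sum_tw_t^2
\]
for all finitely supported real $(w_t)$ and all real $u$ depending on $A$. Equivalently, for centred $u$, the spectral measure of the stationary field $(u\circ\theta_t)_t$ has density at most $(\pi/r)|A|\mu(u^2)$ with respect to normalized Lebesgue measure on the torus. Splitting into real and imaginary parts, the same holds for complex $u$ with the bound $(2\pi/r)|A|\mu(|u|^2)$.

Choose an orthonormal basis of the centred functions depending on $A$. By the preceding bound, its spectral density matrix is at most $(2\pi/r)|A|$ times the identity almost everywhere. Expand each centred $f_t$ in the translated basis. Parseval's identity gives \eqref{shearer} with $K=2\pi/r$.
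\end{proof}

\subsection{A Shearer bound implies a Poincar\'e inequality}

We use a representation of Edwards--Sokal type \cite{ES}. Let $\sigma$ be drawn from a Gibbs measure, or a finite-volume Gibbs distribution, for a potential $\Phi^0+\Psi$. Let $U_A$, for $A$ finite, be uniform variables on $[0,1]$, independent of each other and of $\sigma$. Put
\[
q_A(\sigma)=1-\e^{\Psi_A(\sigma)-\max\Psi_A},\qquad p_A=\max q_A\le2\|\Psi_A\|_\infty .
\]
Call $A$ \emph{open} if $U_A<q_A(\sigma)$, and let $\omega$ be the family of open sets. A site of the volume is \emph{free} if it lies in no open set.

Let $W$ be a finite subset of the volume. Given $\sigma$, all its sites are free with probability $\prod_{A\cap W\ne\emptyset}(1-q_A(\sigma))$. Up to a constant, this cancels the factor $\exp(-\sum_{A\cap W\ne\emptyset}\Psi_A)$ in the Gibbs weight. The states of the other sets do not involve $\sigma_W$. Hence
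\begin{equation}\label{es}
\text{if $W$ is free, the law of $\sigma$ given $(\omega,\sigma_{W^c})$ is }\gamma_W^{\Phi^0}(\cdot|\sigma).
\end{equation}

\begin{proposition}\label{poincare}
Let $\mu$ be a Gibbs measure, or a finite-volume Gibbs distribution, for $\Phi\in\B$. If $K(\mu)\le K<\infty$, then $\mu$ satisfies $\mathrm{PI}(C)$, with $C$ depending only on $\Phi$ and $K$.
\end{proposition}

\begin{proof}
We may assume $K\ge1$. Fix a local $f$ and put $v(A)=\Var_\mu(\mu(f|\F_A))$, which increases with $A$. Let $\mathcal S$ be a random subset of $\Zd$ with a shift-invariant law and density $p$. Apply \eqref{dual} to $A=\mathcal S\cap\Lambda_n$, keep only $t\in\Lambda_{n-k}$, and take expectations:
\[
|\Lambda_{n-k}|\;\E\,v(\mathcal S\cap\Lambda_k)\le Kp\,|\Lambda_n|\Var_\mu(f).
\]
Let $n\to\infty$ and then $k\to\infty$. By martingale convergence,
\begin{equation}\label{sparse}
\E\,v(\mathcal S)\le Kp\Var_\mu(f).
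\end{equation}

Write $\Phi=\Phi^0+\Psi$, where $\Phi^0$ consists of the terms of diameter at most $R$, and $R\ge1$ is so large that $\|\Psi\|\le1/(8K)$. Choose an integer $L\ge4KdR$. Let $\mathcal G$ be the set of sites having some coordinate in $\{1,\dots,R\}$ modulo $L$, translated by an independent uniform point of $\Delta_L$. Its complement consists of cubes with fewer than $L^d$ sites, at mutual distance more than $R$. The set
\[
\mathcal S=\mathcal G\cup\bigcup\{A:U_A<p_A\}
\]
is independent of $\sigma$, has a shift-invariant law, and has density at most $1/(2K)$.

Let $Y$ consist of $\mathcal G$, $\omega$, and the spins in $\mathcal G$ and in the open sets. It is a function of $\mathcal G$, $(U_A)$ and $\sigma_{\mathcal S}$. So \eqref{sparse} gives $\Var(\E[f|Y])\le\frac12\Var_\mu(f)$, that is,
\[
\Var_\mu(f)\le2\,\E\Var(f|Y).
\]
Let $W$ be the set of free sites in those cubes which meet the dependence set of $f$. The kernel $\gamma_W^{\Phi^0}(\cdot|\sigma)$, as a law on $S^W$, is determined by $Y$ and is a product over the cubes. By \eqref{es} it is the law of $\sigma_W$ given $Y$. Now \eqref{crude} gives the result with $C=2L^db^{-L^d}$.
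\end{proof}

\subsection{The Poincar\'e inequality survives perturbation}

The next result extends the bounded perturbation principle of Holley and Stroock \cite{HS} to overlapping terms of arbitrary size. The operator in its proof is a many-body version of the isolated-vertex dynamics of \cite{BCSV}. The comparison of two quadratic forms is in the spirit of the Bochner method \cite{BCDP}.

\begin{proposition}\label{stable}
Suppose that $\Phi$ satisfies the uniform Poincar\'e inequality with constant $C$, and that $\alpha=2K(\Phi)\|\Psi\|<1$. Then $\Phi+\Psi$ satisfies it with constant $C/(1-\alpha)$.
\end{proposition}

\begin{proof}
Let $\mu=\gamma_\Lambda^{\Phi+\Psi}(\cdot|\tau)$. Use the representation above with $\Phi^0=\Phi$, keeping only the sets which meet $\Lambda$. Let $W$ be the set of all free sites and $Y=(\omega,\sigma_{W^c})$. By \eqref{es}, $\E[f|Y]=\gamma_W^\Phi f$.

The operator $\mathcal Tf=\E[\,\E[f|Y]\,|\sigma]$ is self-adjoint and nonnegative on the finite-dimensional space $L^2(\mu)$. Let $\lambda$ be its largest eigenvalue on centred functions, and let $f$ be a corresponding eigenfunction of norm $1$. Put $G=\gamma_W^\Phi f$. Then $\E G^2=\lambda$ and $\E[G|\sigma]=\lambda f$, so
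\[
\E\Var(f|Y)=1-\lambda,\qquad\E\Var(G|\sigma)=\lambda(1-\lambda).
\]
Also $\lambda<1$, since $W=\Lambda$ with positive probability and $f$ is not constant.

Given $\sigma$, the sets are open independently. Opening a closed set $A$ changes $G$ into $\gamma^\Phi_{W\setminus A}f$. The Efron--Stein inequality gives
\[
\Var(G|\sigma)\le\sum_Aq_A(\sigma)\,
\E\big[\un_{\{A\notin\omega\}}\,(\gamma^\Phi_{W\setminus A}f-\gamma^\Phi_Wf)^2\,\big|\,\sigma\big].
\]
Bound $q_A$ by $p_A$, drop the indicator, take expectations and condition on $Y$. With $\mu_Y=\gamma_W^\Phi(\cdot|\sigma)$, we get
\[
\lambda(1-\lambda)\le\E\sum_Ap_A\Var_{\mu_Y}\big(\mu_Y(f|\F_A)\big).
\]
Apply \eqref{dual} to each translation class of sets. The class of $A$ has exactly $|A|$ members containing $0$, so
\[
\lambda(1-\lambda)\le K(\Phi)\sum_{A\ni0}p_A\;\E\Var(f|Y)\le\alpha(1-\lambda).
\]
Thus $\lambda\le\alpha$. It follows that $(1-\alpha)\Var_\mu(g)\le\E\Var(g|Y)$ for every $g$. It remains to apply $\mathrm{PI}(C)$ to $\mu_Y$ and to average.
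\end{proof}

\subsection{The uniform Poincar\'e inequality implies the uniform GCB}

\begin{proposition}\label{greedy}
The uniform Poincar\'e inequality with constant $C$ implies the uniform GCB with $D=C^2/(2b^2)$.
\end{proposition}

\begin{proof}
Fix a local $F$ and write $\delta_x=\delta_x(F)$. We show by induction on $|\Lambda|$ that every $\mu=\gamma_\Lambda(\cdot|\tau)$ satisfies
\[
\log\mu\big(\e^{F-\mu(F)}\big)\le D\sum_{x\in\Lambda}\delta_x^2 .
\]
This is clear if $\delta_x=0$ throughout $\Lambda$. Otherwise, for $x\in\Lambda$, let the letters $s_x^+$ and $s_x^-$ maximize and minimize $s\mapsto\mu(F|\sigma_x=s)$. Let $o_x$ be the difference between the two values, and put
\[
L=\sum_{x\in\Lambda}\delta_x\Big(\frac{\un_{\{\sigma_x=s_x^+\}}}{\mu(\sigma_x=s_x^+)}-\frac{\un_{\{\sigma_x=s_x^-\}}}{\mu(\sigma_x=s_x^-)}\Big).
\]
Then $\delta_x(L)\le2\delta_x/b$. Regard $F$ as a function of the spins in $\Lambda$. The Cauchy--Schwarz and Poincar\'e inequalities give
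\[
\sum_{x\in\Lambda}\delta_xo_x=\Cov_\mu(F,L)\le\frac{2C}b\sum_{x\in\Lambda}\delta_x^2 .
\]
So some $x\in\Lambda$ has $o_x\le2C\delta_x/b$. Reveal this spin first. By Hoeffding's lemma,
\[
\log\mu\big(\e^{\mu(F|\sigma_x)-\mu(F)}\big)\le o_x^2/8\le D\delta_x^2 .
\]
Given $\sigma_x$, the law is a Gibbs distribution in $\Lambda\setminus\{x\}$, and the induction hypothesis completes the proof.
\end{proof}

\subsection{The uniform GCB implies complete uniqueness}

This step adapts the theorem of \cite{CMRU} to frozen patterns.

\begin{proposition}\label{unique}
A potential which satisfies the uniform GCB has complete uniqueness.
\end{proposition}

\begin{proof}
Let $\nu,\nu'$ be Gibbs measures with a pattern $(\Gamma,\tau)$, both invariant under $N_0\Zd$, and let $f$ be local. Let $F$ be the sum of those $f\circ\theta_x$, $x\in N_0\Zd\cap\Delta_N$, which depend on $\Delta_N$. Young's inequality gives $\|\delta F\|_2^2\le N^d\|\delta f\|_1^2$. Put $\Lambda=\Delta_N\setminus\Gamma$. For $\sigma,\sigma'$ respecting the pattern and $\lambda>0$, Jensen's inequality, Lemma \ref{decouple}(i) and \eqref{gcb} give
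\[
\lambda\big(\gamma_\Lambda(F|\sigma')-\gamma_\Lambda(F|\sigma)\big)
\le4\rho(\Delta_N,\Delta_N)+D\lambda^2N^d\|\delta f\|_1^2 .
\]
Integrate $\sigma$ and $\sigma'$ against $\nu$ and $\nu'$, divide by $\lambda N^d$, and let $N\to\infty$ and then $\lambda\to0$. We find $\nu'(f)\le\nu(f)$. By symmetry $\nu=\nu'$.
\end{proof}

\subsection{For finite range, the uniform GCB implies a Shearer bound}

\begin{proposition}\label{finiterange}
For $\Phi$ of finite range the following are equivalent:
\begin{itemize}
\item[(i)] the uniform GCB;
\item[(ii)] inequality \eqref{shearer} for $A=\{0\}$, with one finite constant $K_0$ for all finite-volume Gibbs distributions;
\item[(iii)] the uniform Poincar\'e inequality;
\item[(iv)] $K(\Phi)<\infty$.
\end{itemize}
\end{proposition}

Stroock and Zegarlinski \cite{SZ} showed that (iii) is equivalent to complete analyticity. Condition (ii) is spectral independence, and our proof that it implies (iii) follows \cite{ALO,CLV}.

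\begin{proof}
Let $R\ge1$ bound the range. We already know that (iv) implies (i). A function of one spin in the volume has variance at least $b/2$ times its squared oscillation. So (i) implies (ii) with $K_0=4D/b$. Below, $\mu=\gamma_\Lambda(\cdot|\tau)$, and constants do not depend on $\Lambda$ or $\tau$.

\smallskip
\emph{(ii) implies (iii).} Let $W$ contain each site of $\Lambda$ independently with probability $s$, and put $V(s)=\E\,\mu(\Var_{\gamma_W}(f))$. Differentiating and using \eqref{dual} for singletons gives
\[
sV'(s)=\E\,\mu\Big(\sum_{x\in W}\Var_{\gamma_W}\big(\gamma_{W\setminus\{x\}}f\big)\Big)\le K_0V(s).
\]
Hence $\Var_\mu(f)=V(1)\le s^{-K_0}V(s)$. Join sites of $W$ at distance at most $R$. Then $\gamma_W$ is a product over the clusters. The number of possible clusters of size $k$ containing a given site is at most exponential in $k$. So, for small $s$, the cluster $W_x$ of $x$ has $\E(|W_x|b^{-|W_x|})$ uniformly bounded. Now \eqref{crude} gives (iii).

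\smallskip
\emph{(iii) implies (iv).} For $x\in\Lambda$, let $\Pi_x=I-\gamma_{\{x\}}$. These are orthogonal projections in $L^2(\mu)$, and $\Pi_x$ commutes with $\Pi_y$ when $|x-y|>R$. Put $P_s=\exp(-s\sum_x\Pi_x)$. Since $\mu((\nabla_xg)^2)\le(2/b)\|\Pi_xg\|^2$, condition (iii) gives $\Var(P_sg)\le\e^{-\kappa s}\Var(g)$ for some $\kappa>0$. Define the nonnegative quadratic forms
\[
\mathcal E_x(g)=2\int_0^\infty\|\Pi_xP_sg\|^2\,\mathrm ds,
\qquad\text{so that}\quad\sum_x\mathcal E_x(g)=\Var(g).
\]

Let $g$ depend on $A$. We show that this sum is concentrated near $A$. Put $u_x(s)=\|\Pi_xP_sg\|$, so that $u_x(0)=0$ for $x\notin A$. The sum of the $\Pi_y$ with $|y-x|>R$ is nonnegative and commutes with $\Pi_x$. Duhamel's formula therefore gives
\[
u_x(s)\le\int_0^s\sum_{|y-x|\le R}u_y(s')\,\mathrm ds'\qquad(x\notin A).
\]
For $n\ge-1$, let $U_n(s)$ be the $\ell^2$ norm of $u(s)$ on $\{x:\dist(x,A)>nR\}$. With $m=(2R+1)^d$ we get $U_n(s)\le m\int_0^sU_{n-1}$ for $n\ge0$. By Young's inequality, the norm of $\e^{-2ms}U_n(s)$ in $L^2(\mathrm ds)$ is at most half that of $\e^{-2ms}U_{n-1}(s)$. Splitting the time integral at $s_0$, we obtain
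\[
\sum_{\dist(x,A)>nR}\mathcal E_x(g)\le\big(\e^{4ms_0}4^{-n}+\e^{-\kappa s_0}\big)\Var(g).
\]
Take $s_0=n/(4m)$. It follows that, for some $c,C'>0$ independent of $A$,
\[
\sum_x\e^{c\dist(x,A)}\mathcal E_x(g)\le C'\Var(g).
\]

Finally, let $f_t$ depend on $A+t$. By the Cauchy--Schwarz inequality,
\[
\mathcal E_x\Big(\sum_tf_t\Big)\le\sum_t\e^{-c\dist(x,A+t)}\ \sum_t\e^{c\dist(x,A+t)}\mathcal E_x(f_t).
\]
The first factor is at most $|A|\sum_y\e^{-c|y|}$. Summing over $x$ gives \eqref{shearer}.
\end{proof}

\section{Non-periodic Gibbs measures}

We now prove Theorem \ref{dense}. The idea is to pass a message from infinity to the origin through a sequence of ever weaker fields, each read by an interaction on a larger scale. Hierarchies of this kind were used for one-sided specifications by Bramson and Kalikow \cite{BK}; see also \cite{BHS}. The difficulty here is to keep the norm small, although a shift-invariant term is counted once for each of its sites.

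For a finite set $T$, $s\in S^T$ and $a>0$, let $\Psi[a,s]$ be the potential $\Psi$ with the additional one-site terms $-a\un_{\{\sigma_y=s_y\}}$, $y\in T$.

\begin{lemma}\label{relay}
Let $\Psi\in\B$ have finite range, let $\emptyset\ne T\subset V$ be finite, let $a,a',\eps>0$, and let $I\subset(0,\infty)$ be compact. There are a finite-range $\Psi'\in\B$ with $\|\Psi'\|\le4^da$, a centred cube $V'\supset V$, a set $T'\subset V'\setminus V$ with $|T'|\ge2|T|$, and disjoint events $G_s\in\F_{V'\setminus V}$, $s\in S^T$, with the following properties.
\begin{itemize}
\item[(i)] If $\tau\in G_s$, then $\gamma_V^{\beta(\Psi+\Psi')}(\cdot|\tau)=\gamma_V^{\beta\cdot\Psi[a,s]}(\cdot|\tau)$ for all $\beta>0$.
\item[(ii)] For $\beta\in I$ and $s\in S^T$, there is $s'\in S^{T'}$ such that
\[
\gamma_{V'}^{\beta\cdot(\Psi+\Psi')[a',s']}(G_s|\tau)\ge1-\eps\qquad\text{for all }\tau .
\]
\end{itemize}
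\end{lemma}

\begin{proof}
Fix an integer $N>\operatorname{diam}V$. We will choose a finite set $I'\subset I$, and then a large $m\ge2$ with $V\subset\Lambda_m$. Put
\[
J=N\{1,\dots,m\}^d,\qquad T'=T+J,\qquad V'=\Lambda_{5Nm}.
\]
Then $T'\cap V=\emptyset$ and $|T'|=m^d|T|$. To each $\alpha=(\beta_\alpha,s^\alpha)\in I'\times S^T$ we will attach a word $w^\alpha\in S^{T'}$ and a threshold $\vartheta_\alpha$.

\smallskip
\emph{The interaction.} A \emph{signal} is a pair $(\alpha,y)$ with $y\in T$, and its \emph{label} is $s^\alpha_y$. It is \emph{heard at $x$} if
\begin{equation}\label{heard}
m^{-d}\,\big|\{j\in J:\sigma_{x+j}=w^\alpha_{y+j}\}\big|\ge\vartheta_\alpha .
\end{equation}
Call $x$ \emph{active} if exactly one signal is heard at $x$, and none is heard at the other sites of $x+N\{1-m,\dots,m-1\}^d$. Let $U_x=-a$ if $x$ is active and $\sigma_x$ is the label of its signal, and let $U_x=0$ otherwise. With $B=N\{1-m,\dots,3m\}^d$, define
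\[
\Psi'_{B+t}=m^{-d}\sum_{x\in t+J}U_x\qquad(t\in\Zd),
\]
all other terms being zero. This function depends on $B+t$. At most one site of $t+J$ is active, so its modulus is at most $am^{-d}$. Hence $\|\Psi'\|\le4^da$. The formal Hamiltonian of $\Psi'$ is $\sum_xU_x$.

Let $G_s$ be the event that, however the spins in $V$ are changed, exactly one signal is heard at each $y\in T$, its label is $s_y$, and no signal is heard elsewhere in $\Lambda_{4Nm}$. These events are disjoint and belong to $\F_{V'\setminus V}$. If $U_x$ depends on a spin in $V$, then $x+N\{1-m,\dots,m-1\}^d\subset\Lambda_{4Nm}$. Distinct points of $T$ are not congruent modulo $N$. So on $G_s$ such an $x$ is active exactly when $x\in T$. This proves (i).

\smallskip
\emph{The words.} Fix $\tau_0\in\Omega$. Independently for each $\alpha$, draw $\sigma^\alpha$ from $\gamma_{V'}^{\beta_\alpha\Psi}(\cdot|\tau_0)$. Given $\sigma^\alpha$, draw the letters $w^\alpha_z$, $z\in T'$, independently, with weights $\exp(\beta_\alpha a'\un_{\{w^\alpha_z=\sigma^\alpha_z\}})$. The letter $\sigma_z^\alpha$ has some probability $p_\alpha$, and each other letter has probability $p'_\alpha<p_\alpha$. By Bayes' formula, given all the words,
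\begin{equation}\label{bayes}
\sigma^\alpha\text{ has law }\gamma_{V'}^{\beta_\alpha\cdot\Psi[a',w^\alpha]}(\cdot|\tau_0).
\end{equation}
Let $b>0$ bound from below the one-site conditional probabilities of $\beta\Psi$ for $\beta\in I$. Put $g_\alpha=b(p_\alpha-p'_\alpha)$ and $\vartheta_\alpha=p_\alpha-g_\alpha/2$. We have $g_\alpha\ge g$ for some $g>0$ independent of $I'$ and $m$.

Fix $\alpha$, a signal $(\alpha',y)$ and $x\in\Lambda_{4Nm}$. For $j\in J$, let $X_j$ be the indicator of $\sigma^\alpha_{x+j}=w^{\alpha'}_{y+j}$. If $(\alpha',y)=(\alpha,x)$, these are independent with mean $p_\alpha$.

Otherwise, order $J$ so that the scalar product $j\cdot(x-y)$ is nondecreasing. When $x\ne y$, the site $x+j$ then differs from $y+j'$ for all $j'$ up to and including $j$. Condition on all spins of all the sampled configurations except $\sigma^\alpha_{x+j}$, and on the letters $w^{\alpha'}_{y+j'}$ with $j'$ before $j$. This determines the earlier indicators, and these letters carry no further information about $\sigma^\alpha_{x+j}$. So this spin differs from $\sigma^{\alpha'}_{y+j}$ with conditional probability at least $b$. Hence $X_j$ has conditional mean at most $p_{\alpha'}-g_{\alpha'}$.

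Put $\kappa=g^2/8$. By the Azuma--Hoeffding inequality, except with probability at most $\e^{-\kappa m^d}$, the average of the $X_j$ is above $\vartheta_{\alpha'}+g/4$ in the first case and below $\vartheta_{\alpha'}-g/4$ in the second. Changing the spins in $V$ moves the left side of \eqref{heard} by at most $m^{-d}$, which is less than $g/4$ for large $m$. A union bound gives
\[
\sum_\alpha\mathbb P\big(\sigma^\alpha\notin G_{s^\alpha}\big)\le Cm^d\e^{-\kappa m^d},
\]
with $C$ independent of $m$. We fix words for which the same bound holds under the conditional laws \eqref{bayes}.

\smallskip
\emph{Change of measure.} Let every point of $I$ be within $\eta$ of $I'$. Given $\beta$ and $s$, choose $\alpha$ with $s^\alpha=s$ and $|\beta_\alpha-\beta|\le\eta$, and put $s'=w^\alpha$. The Hamiltonians in $V'$ of the measures in (ii) and in \eqref{bayes} differ by at most
\[
\eta\,(\|\Psi\|+a')(11Nm)^d+O(m^{d-1})+O(1).
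\]
The second term comes from the boundary conditions for $\Psi$. The third is the whole contribution of $\Psi'$, which has $O(m^d)$ terms meeting $V'$, each of modulus at most $am^{-d}$. Choose $\eta$, and with it $I'$, so that the first term is at most $\kappa m^d/4$; this choice does not depend on $m$. The probability of the complement of $G_s$ in (ii) is then at most $Cm^d\exp(-\kappa m^d/2+O(m^{d-1}))$. This is less than $\eps$ for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dense}]
Finite-range potentials are dense, so fix one of them, $\Phi^0$, and fix $\eps>0$. For $k\ge1$ put
\[
a_k=4^{-d}2^{-k}\eps,\qquad\eps_k=2^{-k-2},\qquad I_k=[1/k,k].
\]
Start from $T_1=V_1=\{0\}$. At step $k$, apply Lemma \ref{relay} to $\Phi^{k-1}$, $T_k$, $V_k$, $a_k$, $a_{k+1}$, $\eps_k$ and $I_k$. This gives $\Phi^k=\Phi^{k-1}+\Psi'$, sets $T_{k+1}\subset V_{k+1}$, and events $G^k_s$. The potentials $\Phi^k$ converge to some $\Phi$ with $\|\Phi-\Phi^0\|\le\eps$, and $V_k\uparrow\Zd$.

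Let $\beta>0$. Take $k$ with $\beta\in I_k$, and any $s^k\in S^{T_k}$. Part (ii) of the lemma successively gives $s^n\in S^{T_n}$ for $n>k$. Put
\[
\pi_n=\gamma_{V_n}^{\beta\cdot\Phi^{n-1}[a_n,s^n]} .
\]
Let $E\in\F_{V_n}$. Conditioning on the spins outside $V_n$ and using both parts of the lemma, we get
\[
\inf_\tau\pi_{n+1}(E|\tau)\ge(1-\eps_n)\inf_\tau\pi_n(E|\tau).
\]
For $E=G^k_{s^k}$ we have $\pi_{k+1}(E|\tau)\ge1-\eps_k$. Hence $\pi_n(E|\tau)\ge3/4$ for all $n>k$.

Since $\Phi^n\to\Phi$ and $T_n$ eventually avoids any finite set, every limit point of $\pi_n(\cdot|\tau)$ is a Gibbs measure for $\beta\Phi$. By the extremal decomposition, some extremal Gibbs measure gives $G^k_{s^k}$ probability at least $3/4$. These events are disjoint, so there are at least $|S|^{|T_k|}$ extremal Gibbs measures. Finally, $|T_k|\to\infty$.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{decouple}}\label{app}

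Compare the Hamiltonian in $W$ with the sum of the Hamiltonians in the sets $\Lambda+x$. A term which meets $\Lambda+x$ and is contained in $\Delta_N+x$ appears once in each, with the same value. The other terms contribute at most $|X|\rho$ in modulus to each. So the two expressions differ by at most $2|X|\rho$, and so do the logarithms of their normalizing constants. This proves (i).

For (ii), let $\nu^X$ be the law obtained by resampling only the sets $\Lambda+x$ with $x\in X$. It agrees with $\nu$ on $\Delta_N+X$, and with $\mu$ outside $W$. The chain rule, the convexity of relative entropy and (i) give
\[
H(\nu^X|\mu)\le\E\,H\Big(\bigotimes_{x\in X}k_x\,\Big|\,\gamma_W(\cdot|\sigma)\Big)
\le\sum_{x\in X}\E\,H\big(k_x\,\big|\,\gamma_{\Lambda+x}(\cdot|\tau^x)\big)+4|X|\rho .
\]
Restrict to $\Delta_N+X$, divide by $|X|$, and let $X$ grow along cubes of $N\Zd$. \qed

\end{document}
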